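# A quadratic lower bound for red–blue DFA identification under every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data red–blue state merging needs when its promotions and merges are made in the most favourable order. We construct binary languages, with minimal *DFA* of at most $n$ states, that the scheme cannot return from any sample of $o(n^2)$ strings or $o(n^3)$ symbols. The order may depend on the data and even on the target. We assume only that no state is promoted while it has a consistent merge. The bound survives if a state may also be promoted whenever unlimited lookahead shows that none of its merges leads to a smaller result. Hence, over a fixed alphabet with at least two letters, the known characteristic sets have asymptotically optimal worst-case size for the whole scheme. An algorithm outside the scheme identifies the same languages from $O(n)$ positive strings.

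*Keywords:* DFA identification; Grammatical inference; State merging; Characteristic sets

## 1. Introduction

A *Grammatical Inference* algorithm for regular languages receives finitely many strings, labelled according to an unknown language, and returns an automaton. The best known such algorithms follow the *red–blue* scheme. They keep a set of *red* states, which will belong to the output, and examine their non-red successors, the *blue* states. A blue state is either *merged* with a red one or, when the data contradict every such merge, *promoted* to red.

The data that an algorithm needs are measured by its *characteristic sets*, the samples whose presence guarantees a correct answer [1,2]. For a target with $n$ states over $k$ letters, the *RPNI* algorithm [3] has characteristic sets of $O(kn^2)$ strings and $O(kn^3)$ symbols. It works in a fixed order.

Much later work concerns better orders. De la Higuera, Oncina and Vidal [4] let the data drive the order, and showed that some such orders need exponential data. The data-driven *Blue-Fringe* algorithm [5] performs very well in experiments, and was later shown to have polynomial characteristic sets [6]. García, López and Vázquez de Parga [7] explained this by separating the two kinds of move: if the promotion order is independent of the data, a quadratic characteristic set serves for every merging order. They closed by suggesting that orders tailored to a task could give very data-efficient algorithms. This raises the converse question: how much can the best possible order save?

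There is room for a large saving. If running time is disregarded, the majority-vote method of Barzdin and Freivalds [8] yields characteristic sets of $O(kn\log n)$ strings, so no counting argument explains the quadratic bound. The existing lower bounds do not settle the question either. The bound in [4] concerns particular bad orders. Vasilevskii's cubic bound on the length of test suites [9] concerns data that exclude every other machine of the same size, whereas a good order need not exclude the alternatives that it never chooses. Lower bounds for query learning [10,11] rely on an unhelpful teacher. To our knowledge, no quadratic bound valid for all orders was known.

We prove that, in the worst case and over a fixed alphabet with at least two letters, the best order saves only a constant factor. There are binary languages with at most $n$ states for which every successful run of the scheme, on any sample, uses $\Omega(n^2)$ strings and $\Omega(n^3)$ symbols. The sample and the moves may be chosen together by someone who knows the target. The result is in fact stronger: a successful run on less data must make $\Omega(n)$ promotions, each of which passes over a merge that could have been completed to a smaller consistent automaton. The languages are zero-reversible, so Angluin's algorithm [12] identifies them from linearly many positive strings. The cost therefore comes from the promotion rule.

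The difficulty is that merges let a run reuse its data, so that one string may justify a linear number of decisions. We prevent this by building the target on an expander, which leaves many red states unfinished under every order. We then label the expander so that no string is a cycle at many states. The labelling adapts an idea from small cancellation theory [13,14], and the girth estimate behind it is Margulis's [15]. Comparing the target with many slightly altered automata is classical in testing [9].

## 2. Definitions and notation

Let $\Sigma$ be an alphabet with $k\ge2$ letters, and let $\lambda$ be the empty string. A *DFA* is complete unless we say otherwise. Its initial state is $q_0$, and $q\cdot x$ is the state reached from $q$ on reading $x$.

A state is *live* if some string leads it to a final state. A transition is live if its target is. A minimal *DFA* has at most one state that is not live, the *sink*. A nonempty language is *zero-reversible* if its minimal *DFA* has one final state and no live state has two incoming transitions with the same letter.

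A *sample* of $L$ is a pair $D=(D_+,D_-)$ of finite sets with $D_+\subseteq L$ and $D_-\cap L=\emptyset$. An automaton is *consistent* with $D$ if it accepts all of $D_+$ and none of $D_-$. The *prefix tree* of $D$ has as nodes the prefixes of the strings in $D_+\cup D_-$. A nonempty sample has at least as many strings as its prefix tree has leaves, and its total length is at least the number of nodes minus one. A sample is *characteristic* for an algorithm and $L$ if the algorithm returns an automaton for $L$ on every sample of $L$ that contains it.

For a prime $p$, let $V=SL_2(\mathbb F_p)$ and $N=|V|=p(p^2-1)$. This group is generated by

$$\sigma=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \tau=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

By Selberg's theorem [16], the corresponding Cayley graphs are expanders; see [17, Section 4.4]. As many $\sigma$-edges leave a set as enter it, and likewise for $\tau$, so we can use this fact in the following directed form.

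**(E)** There is $\varepsilon>0$, independent of $p$, such that every $W\subseteq V$ has at least $\varepsilon\min(|W|,N-|W|)$ elements $v$ with $v\sigma\notin W$ or $v\tau\notin W$.

## 3. Data required by red–blue algorithms

We first describe a framework that contains all orders at once. We then construct the hard languages and prove the lower bound.

### 3.1. A general framework

Some algorithms start from the prefixes of all the sample strings, as in [7], and others from those of the positive strings only. Accordingly, let $P$ be either $D_+\cup D_-$ or $D_+$. The lower bound holds for both choices.

A *core* consists of a finite set $R$ of red states, an initial state $\rho_0\in R$, and a partial transition function $\gamma:R\times\Sigma\to R$. To find the *position* of a string, read it from $\rho_0$ for as long as $\gamma$ is defined, and record the state reached together with the unread suffix.

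The core is *consistent* if no positive string has the same position as a negative one. A *blue state* is a pair $(\rho,c)\in R\times\Sigma$ that is the position of a prefix of some string in $P$.

**Algorithm 3.1** Red–blue inference with unrestricted choices.

```
Input: a sample D
Output: a partial DFA consistent with D
1: R = {ρ0}; γ is undefined everywhere
2: while there is a blue state do
3:    choose a blue state (ρ,c) and make one of two moves:
4:       merge:   set γ(ρ,c) = ρ', for some ρ' in R that keeps the core consistent
5:       promote: add a new state ρ' to R and set γ(ρ,c) = ρ'
6: end while
7: return the core; a state is final if a positive string ends in it
```

The usual presentation stores the unread suffixes as trees rooted at the blue states, and folds a tree at each merge. Folding identifies exactly the prefixes that acquire the same position, so the two presentations agree. A similar description is used in [18].

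A *run* is any execution of Algorithm 3.1. It *returns $L$* if its output accepts $L$, with undefined transitions rejecting. We distinguish two notions.

- A run is **strict** if it promotes a blue state only when that state has no consistent merge.
- A promotion is **avoidable** if the blue state could have been merged instead, in such a way that some continuation of the algorithm ends with fewer red states than the actual run.

A strict run has no avoidable promotions. Every execution of *RPNI*, of *Blue-Fringe*, or of the schemes in [4,7] is a strict run. Excluding only the avoidable promotions is much more permissive, since it lets the algorithm discard a consistent merge after an exhaustive search of its consequences.

The following example shows why we cannot simply charge one string to each pair of states.

**Example 1.** Let $L=\{ww:w\in\{a,b\}^m\}$, which has $\Theta(2^m)$ states, and let $w,w'$ be distinct strings of length $m$. Before any merge has been made, merging the state of $w$ with that of $w'$ is inconsistent only if $ww'$ or $w'w$ is in the sample. This suggests a quadratic cost.

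Suppose, however, that the run has already completed everything reachable from $w'$, including a negatively labelled sink. Then $w'w$ is read inside the core and is known to be negative. The single string $ww$ now blocks the merges of $w$ with all such $w'$ at once.

A *morphism* from a core to a *DFA* is a map on states that preserves the initial state and all defined transitions.

**Lemma 2.** *Let $g$ be a morphism from a core to a DFA $B$ consistent with $D$. Then the core is consistent. Moreover, Algorithm 3.1 can be continued from it, extending $g$, so that each further promotion corresponds to a different state of $B$ that is outside $g(R)$ and is reached by a prefix of a string in $P$.*

**Proof.** Strings with the same position reach the same state of $B$, so the core is consistent. Given a blue state $(\rho,c)$, let $q=g(\rho)\cdot c$. This state is reached by a prefix of a string in $P$. If $q$ is the image of a red state, merge with that state. Otherwise promote, and map the new state to $q$. Both moves preserve the morphism. Each move reduces the total unread length of $P$, so the process ends. □

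If a run returns $L$, every red state determines a residual of $L$. This defines a morphism $h$ from the final core, and hence from every earlier one, to the minimal *DFA* of $L$. We say that $\rho$ *represents* $h(\rho)$. At the end of the run, every live state is represented, and so is every state reached by a prefix of a string in $P$.

### 3.2. A family of hard languages

Fix a large prime $p$ and let $\ell=\lfloor\log_2p\rfloor$. We first colour $V$ so that long walks can be recognized from their colours.

**Lemma 3.** *There is a map $\chi:V\to\{a,b\}^{16}$ with the following property. Let $u\ne u'$ be in $V$, let $s_1,\dots,s_{\ell-1}\in\{\sigma,\tau\}$, and put $g_i=s_1\cdots s_i$, with $g_0=1$. Then $\chi(ug_i)\ne\chi(u'g_i)$ for some $0\le i<\ell$.*

**Proof.** Over the integers, a product of $j\ge1$ factors $\sigma,\tau$ has nonnegative entries at most $2^j$, and a positive off-diagonal entry. For $j\le\ell$ it is therefore not the identity modulo $p$. Hence $g_0,\dots,g_{\ell-1}$ are distinct.

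Choose the colours independently and uniformly, and fix $u,u',s_1,\dots,s_{\ell-1}$. The $\ell$ arcs $ug_i\to u'g_i$ have distinct tails and distinct heads, and none is a loop. They form disjoint paths and cycles of length at least two, so they contain a forest with at least $\ell/2$ edges. The probability that every arc joins equal colours is thus at most $2^{-8\ell}$.

There are at most $N^22^{\ell-1}<2^{7\ell+5}$ choices of $u,u',s_1,\dots,s_{\ell-1}$. For $\ell\ge6$, the union bound gives the required colouring. □

Write $\chi(v)=\chi_0(v)\cdots\chi_{15}(v)$. Give the elements of $V$ distinct names $\nu_v\in\{a,b\}^{\lceil\log_2N\rceil}$, and call $\kappa_v=\nu_va^N$ the *key* of $v$.

The automaton $A$ has a sink and the following further states:

- the *gadget states* $f_{v,i}$ and $m_{v,i}$, for $v\in V$ and $0\le i\le17$;
- the states $t_{v,0},t_{v,1},t_{v,2}$, for $v\in V$;
- a state $\langle z\rangle$ for each string $z$ that is a suffix of a key.

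The initial state is $f_{1,0}$, where $1$ is the identity of $V$. The only final state is $\langle\lambda\rangle$. The transitions are listed below, and all others lead to the sink.

$$
\begin{aligned}
&f_{v,i}\xrightarrow{a}m_{v,i}\quad(0\le i\le17),
&&m_{v,i}\xrightarrow{\chi_i(v)}f_{v,i+1}\quad(0\le i\le15),\\
&m_{v,16}\xrightarrow{a}f_{v\sigma,0},
&&m_{v,16}\xrightarrow{b}f_{v,17},\\
&m_{v,17}\xrightarrow{b}f_{v\tau,0},
&&m_{v,17}\xrightarrow{a}t_{v,0},\\
&t_{v,0}\xrightarrow{a}t_{v,1}\xrightarrow{b}t_{v,2}\xrightarrow{b}\langle\kappa_v\rangle,\qquad
&&\langle cz\rangle\xrightarrow{c}\langle z\rangle .
\end{aligned}
$$

Thus an accepted string describes a walk on $V$, spells the colour of each element it visits, and ends with $abb$ followed by the key of the last element. Let $L$ be the language of $A$.

The *type* of a gadget state is its name with the element of $V$ erased. There are $36$ types.

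**Lemma 4.** *The automaton $A$ has the following properties.*

1. *For every live state $q$ and string $x$, at most one state $q'$ satisfies $q'\cdot x=q$. The automaton is minimal and has at most $44N$ states, and $L$ is zero-reversible.*
2. *A live $b$-transition from a gadget state starts at an $m$-state and ends at an $f$-state. Every $m$-state has exactly one incoming transition.*
3. *Suppose that two gadget states of the same type read the same string without reaching the sink. Then the two paths have equal types while they remain in gadget states. If they leave these states, they do so at the same step, into states of the form $t_{v,0}$.*
4. *No nonempty string labels a cycle at two distinct gadget states of the same type.*

**Proof.** By inspection, no state other than the sink has two incoming transitions with the same letter. All states are reachable, and all except the sink are live. Since there is one final state, the live states accept pairwise disjoint nonempty languages, so $A$ is minimal. There are fewer than $5N$ suffixes of keys, which gives the bound on its size. This proves (1). Properties (2) and (3) can be read from the transitions.

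For (4), suppose that there is such a string, and read it repeatedly from both states. Both paths stay in gadget states. By (1) and (3), they always occupy distinct states of the same type. At some step they are in $f_{u,0}$ and $f_{u',0}$, with $u\ne u'$. From then on they spell the same colours and apply the same generators for ever, which contradicts Lemma 3. □

Call a set $X$ of live states *accessible* if it contains $q_0$ and each of its states is reached from $q_0$ by a path inside $X$. At every step of a run that returns $L$, the represented live states form an accessible set.

A gadget state $r\in X$ is *open* in either of two cases:

- *first kind:* $r\cdot a$ is live and outside $X$;
- *second kind:* $r\cdot a\in X$, and $r\cdot ab$ is live and outside $X$.

The next lemma shows that no order can finish its red states as it goes, in the manner of Example 1.

**Lemma 5.** *If an accessible set $X$ contains between $N/3$ and $2N/3$ of the states $t_{v,0}$, then it has at least $\varepsilon N/9$ open states.*

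**Proof.** Let $W=\{v:t_{v,0}\in X\}$. By (E), at least $\varepsilon N/3$ elements $v\in W$ have a successor $v'\in\{v\sigma,v\tau\}$ outside $W$.

For each such $v$, accessibility gives $f_{v,0}\in X$, while $t_{v',0}\notin X$. The path between these states through the gadgets of $v$ and $v'$ therefore contains a live transition that leaves $X$. A transition with source in the gadget of $u$ can be obtained only from $v\in\{u,u\sigma^{-1},u\tau^{-1}\}$. Hence at least $\varepsilon N/9$ live transitions leave $X$ from gadget states.

If such a transition reads $a$, its source is open of the first kind. If it reads $b$, its source is some $m_{u,i}$. The only predecessor $f_{u,i}$ of this state belongs to $X$, and is open of the second kind. Distinct transitions give distinct open states. □

### 3.3. The lower bound

We now examine the wrong merge of $t_{v,0}$ with a gadget state. Call $(r,v)$ an *admissible pair* if $r$ is a gadget state, $r\cdot a$ is live, and $r\ne m_{v,17}$.

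For such a pair, let $B_{r,v}$ be the nondeterministic automaton obtained from the live part of $A$ by identifying $t_{v,0}$ with $r$. In other words, delete $t_{v,0}$, *redirect* the $a$-transition of $m_{v,17}$ to $r$, and add a transition $r\xrightarrow{a}t_{v,1}$.

We also need a deterministic version. Let $\circ$ denote the transition function of $A$ after the redirection alone. Obtain the *DFA* $A_{r,v}$ from $A$ by deleting $t_{v,0}$, making the redirection, and replacing the $a$-transitions of three states by

$$r\xrightarrow{a}t_{v,1},\qquad t_{v,1}\xrightarrow{a}(r\cdot a)\circ a,\qquad t_{v,2}\xrightarrow{a}(r\cdot ab)\circ a .$$

It has one state fewer than $A$.

**Lemma 6.** *The automata $A_{r,v}$ and $B_{r,v}$ accept the same language, which contains $L$. A string that leads $A_{r,v}$ to the sink also leads $A$ to the sink.*

**Proof.** We have $r\cdot a\ne r$ and $r\cdot ab\ne r$, and $r\cdot abb$ is the sink. Consequently $A_{r,v}$ carries out the subset construction on $B_{r,v}$. The state $t_{v,1}$ stands for $\{r\cdot a,\,t_{v,1}\}$. The state $t_{v,2}$ stands for $\{r\cdot ab,\,t_{v,2}\}$, with $r\cdot ab$ omitted if it is the sink. The sink stands for the empty set, and every other state for its singleton.

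Every path of live states in $A$ gives a path in $B_{r,v}$, and the remaining claims follow. □

A string *refutes* $(r,v)$ if it is outside $L$ and is accepted by $A_{r,v}$. By Lemma 6, $A_{r,v}$ is consistent with a sample of $L$ unless some negative string refutes $(r,v)$.

**Example 7.** Let $r=f_{u,0}$. If $y$ leads $A$ to $r$, then $y\,abb\,\kappa_v$ refutes $(r,v)$.

There are less obvious refutations. If $y_0$ leads to $t_{v,0}$ and $y_1$ labels a nonempty cycle at $r$, then $y_0y_1\,abb\,\kappa_v$ also refutes $(r,v)$. Without the colours, a walk whose product is the identity of $V$ would be a cycle at every $f_{u,0}$, and one string would refute $N$ pairs.

**Lemma 8.** *A string refutes at most $109$ admissible pairs. If it refutes some pair, it has the form $y\,abb\,\kappa_w$, where $y\,ab$ has no factor $bb$.*

**Proof.** Let $x$ refute $(r,v)$, and take an accepting path for $x$ in $B_{r,v}$. This path passes through $t_{w,1}$ for exactly one $w$, so $x=y\,abb\,\kappa_w$. By Lemma 4(2), and because the redirected transition reads $a$, the string $y\,ab$ has no factor $bb$. Thus $x$ alone determines $y$ and $w$.

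The path of $y$ ends at $t_{w,0}$ if $w\ne v$, and at $r$ if $w=v$. Cut this path after every use of the redirected transition, except when that use is its last step. This gives a factorization $y=y_0y_1\cdots y_j$.

Suppose that $j=0$. Then in $A$ either $q_0\cdot y=t_{w,0}$, or $w=v$ and $q_0\cdot y=r$. The first alternative would give $x\in L$. The second determines $(r,v)$, and so accounts for at most one pair.

Suppose now that $j\ge1$. Then $q_0\cdot y_0=t_{v,0}$ in $A$. The path of $x$ in $A$ visits at most one state of the form $t_{u,0}$, and does so at most once. Therefore $x$ determines $v$ and $y_0$, and hence also the string $y_1\cdots y_j$. The factor $y_1$ is nonempty, and one of the following holds in $A$:

- (i) $r\cdot y_1\in\{t_{v,0},t_{w,0}\}$;
- (ii) $j=1$ and $r\cdot y_1=r$.

Fix the type of $r$. In case (i), Lemma 4(3) shows that all the possible states $r$ give the same prefix $y_1$ of $y_1\cdots y_j$. By Lemma 4(1), there are at most two such states. In case (ii), $y_1$ is determined by $x$, and Lemma 4(4) leaves at most one state.

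The total is at most $1+3\cdot36=109$. □

**Lemma 9.** *Consider a run that returns $L$, and the promotion by which $t_{v,0}$ is first represented. Let $X$ be the set of live states represented just before it, and let $r\ne m_{v,17}$ be open in $X$. If no negative string of the sample refutes $(r,v)$, then this promotion is avoidable.*

**Proof.** Let $R$ be the red set just before the promotion. The promoted blue state is a pair $(\rho,a)$ with $h(\rho)=m_{v,17}$, and $X$ contains none of $t_{v,0},t_{v,1},t_{v,2}$. Choose $\rho'\in R$ with $h(\rho')=r$, and set $\gamma(\rho,a)=\rho'$ instead of promoting.

We define a morphism $g$ from the resulting core to $A_{r,v}$. Note that $h$ maps every earlier transition of the core to a transition of $A$ whose ends are in $X$ or are the sink.

If $r$ is of the first kind, take $g=h$. In $A$, the $a$-transitions of $r$ and $m_{v,17}$ lead to live states outside $X$. So no earlier transition of the core is mapped to one that has been modified. The new transition is mapped to the redirected one.

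If $r$ is of the second kind, let $g$ agree with $h$, except that the red states representing $r\cdot a$ are sent to $t_{v,1}$. By Lemma 4(2), $r\cdot a$ is an $m$-state. We check the transitions at this state.

- Its only incoming transition is the $a$-transition of $r$, which in $A_{r,v}$ enters $t_{v,1}$. In particular, the state $r\cdot a$ of $A$ is unreachable in $A_{r,v}$.
- Its $b$-transition leads to a live state outside $X$, so it does not occur in the core.
- Its $a$-transition, which is the redirected one if $r\cdot a=m_{v,17}$, is copied by $t_{v,1}$.

All other transitions are treated as in the first case.

Since $A_{r,v}$ is consistent with the sample, Lemma 2 shows that the merge is allowed and provides a continuation. It remains to compare the numbers of promotions.

Let $Y$ be the set of states of $A$ that are not yet represented but will be at the end of the actual run. That run makes at least $|Y|$ more promotions, counting the present one. The set $Y$ contains every live state outside $X$, including $t_{v,0}$. It also contains the sink if the sink is not yet represented and is reached in $A$ by a prefix of a string in $P$.

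By Lemma 6, every state of $A_{r,v}$ that is outside $g(R)$ and is reached by such a prefix belongs to $Y\setminus\{t_{v,0}\}$. The continuation therefore makes at most $|Y|-1$ promotions. □

We can now prove the main result.

**Theorem 10.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some zero-reversible language $L\subseteq\{a,b\}^*$, with a minimal DFA of at most $n$ states, has the following property.*

*Let $D$ be any sample of $L$, over any alphabet containing $a$ and $b$. If some run on $D$ returns $L$ and makes fewer than $cn$ avoidable promotions, then the prefix tree of $D$ has at least $cn^2$ leaves and at least $cn^3$ nodes. In particular, these bounds hold if some strict run on $D$ returns $L$.*

**Proof.** Take the largest prime $p$ with $44p^3\le n$, and let $A$ and $L$ be as in Section 3.2. By Bertrand's postulate, $N=\Theta(n)$. Any additional letters lead to the sink in all our automata, and do not affect the lemmas.

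Consider a run that returns $L$ with fewer than $N/6$ avoidable promotions. Each of the $N$ states $t_{v,0}$ is first represented by a different promotion. At least $N/3$ of these promotions occur when between $N/3$ and $2N/3$ such states are already represented. At least $N/6$ of the latter promotions are not avoidable.

Take one of them, with associated element $v$. By Lemma 5, at that step there are at least $\varepsilon N/9-1\ge\varepsilon N/10$ open states $r\ne m_{v,17}$. By Lemma 9, each of the pairs $(r,v)$ is refuted by a string in $D_-$. Different promotions have different elements $v$, so $D_-$ refutes at least $\varepsilon N^2/60$ pairs.

By Lemma 8, $D_-$ therefore contains at least $\varepsilon N^2/6540$ strings of the form

$$y\,abb\,\nu_w\,a^N,\qquad\text{with no factor } bb \text{ in } y\,ab.$$

The first occurrence of $bb$ determines the length of $y\,abb\,\nu_w$. Hence none of these initial parts is a prefix of another. They are the roots of disjoint subtrees of the prefix tree, each with at least one leaf and at least $N$ nodes. Since $N=\Theta(n)$, the theorem follows for a suitable $c$. □

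The theorem counts leaves, so it does not help to reveal the labels of all the prefixes of each string. It covers every run, so it also applies to randomized orders and to searches that return the best of many strict runs.

### 3.4. Consequences

A characteristic set is itself a sample on which the algorithm succeeds. Over a fixed alphabet, Theorem 10 thus matches the bounds of $O(n^2)$ strings and $O(n^3)$ symbols given by [3,7]. For general alphabets, we can determine what the best order achieves up to constant factors.

**Corollary 11.** *Let $P=D_+\cup D_-$. For each language, consider the samples on which some strict run returns it. Over the languages with at most $n$ states on $k\ge2$ letters, the worst-case minimum number of strings in such a sample is $\Theta(n^2+kn)$. The worst-case minimum total length is $\Theta(n^3+kn^2)$.*

**Proof.** For the upper bounds, let $S$ contain the first string, in canonical order, that reaches each state of the minimal *DFA*. This set is prefix closed. Let $E$ be a set of at most $n$ strings, each shorter than $n$, that contains $\lambda$ and distinguishes all the states, as in [7].

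Take the strings of $SE$. For every $u\in S$ and letter $d$ such that $ud$ reaches a live state, add a shortest positive string beginning with $ud$. This gives at most $n^2+kn$ strings, each of length at most $2n$.

Promote the elements of $S\setminus\{\lambda\}$ in canonical order. The strings of $SE$ make every merge of these states inconsistent, so the promotions are strict. All states are now represented, and Lemma 2 finishes the run with merges only. Every live transition and every final state is used by a positive string, so the run returns the target.

Theorem 10 gives the terms $n^2$ and $n^3$ of the lower bounds. For the other terms, consider

$$\{a^id:\ 0\le i<n-2,\ d\in\Sigma\setminus\{a\}\},$$

which has $n$ states. The last transition of each string $a^id$ must occur in the output, and it can be created only from a blue state. Hence $a^id$ is a prefix of a sample string. This requires $(k-1)(n-2)$ different strings, of total length $\Omega(kn^2)$. □

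Thus an order chosen with knowledge of the target reduces the cost of the merges to $O(kn)$ strings, but no order removes the quadratic cost of the promotions.

Replacing state merging by exact minimization, for instance with a SAT solver [19], does not help either.

**Corollary 12.** *Let $L$ be the language in Theorem 10, and let $D$ be a sample of $L$. If no DFA consistent with $D$ has fewer states than the minimal DFA of $L$, then $D$ has $\Omega(n^2)$ strings and total length $\Omega(n^3)$. On the other hand, Angluin's polynomial-time algorithm for zero-reversible languages has a characteristic set for $L$ of at most $3n$ positive strings.*

**Proof.** Each $A_{r,v}$ has fewer states than $A$, so $D_-$ must refute all the $N^2$ admissible pairs $(f_{u,0},v)$. Lemma 8 and the last paragraph of the proof of Theorem 10 give the bounds.

Angluin [12] shows that her algorithm identifies a zero-reversible language from any positive sample that contains a certain set, with one string for each live state and one for each live transition. Here there are at most $n$ such states and $2n$ such transitions. □

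## 4. Conclusions

García, López and Vázquez de Parga showed that, once the promotion order is fixed, no merging order can push the required data above a quadratic number of strings. We have shown that, in the worst case, no choice of the two orders can bring it below quadratic. Over a fixed alphabet with at least two letters, *RPNI* is therefore optimal up to a constant factor among all algorithms that promote only unmergeable states.

The obstacle is the requirement that each new state be justified by the data. A red–blue algorithm that identifies our languages from subquadratic data must promote a linear number of states even though merging them could give a smaller consistent automaton.

The result concerns exact identification in the worst case, and is compatible with the good behaviour of data-driven orders on typical targets. It does not cover algorithms that merge arbitrary pairs of nodes of the prefix tree. Our construction also depends on cycles, and we do not know how much the best order can save on finite languages.
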